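\documentclass[pre,showkeys]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the clustering phase of model d-k-CSP with growing constraint scopes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Model d-k-CSP has $n$ variables, domain size $d$, scope length $k$ and normalized constraint density $r$. Assume that $k\to\infty$, $k\ln d\ge(1+\epsilon)\ln n$ and $1/2<r<1$. Xu, Gong and Zhou showed that, with high probability, the solutions then form exponentially many small and well-separated cluster-regions. Their proof treats four growth regimes and quotes a second moment theorem. We give one short, self-contained proof for all regimes, with the same bounds on diameter and distance and with the exact exponential order of the number of cluster-regions. The quoted theorem is replaced by an inequality that bounds a correlation in terms of itself.
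\end{abstract}
\maketitle

\section{Introduction}

In many random constraint satisfaction problems (CSPs), the solution space breaks into distant pieces before it becomes empty. M\'ezard, Mora and Zecchina \cite{MMZ} and Achlioptas, Coja-Oghlan and Ricci-Tersenghi \cite{ACR} made this rigorous for K-SAT by showing that some distances between solutions do not occur. The method was later used for model RB \cite{XL}, in its random \cite{XZLG} and planted \cite{XZ} versions, and for the Ising $p$-spin model \cite{GJK}. The solution space of K-SAT with logarithmic clause length has recently been studied in \cite{Zhao}.

Model d-k-CSP, in which the domain size $d$ and the scope length $k$ may both depend on the number $n$ of variables, is due to Fan, Shen and Xu \cite{FSX}. They located its satisfiability threshold at normalized density $r=1$. Xu, Gong and Zhou \cite{XGZ} proved that it has a clustering phase for $1/2<r<1$, when $k\to\infty$ and $k\ln d\ge(1+\epsilon)\ln n$. Their proof has three parts. The exponent of the expected number of solution-pairs is analyzed in four growth regimes of $(d,k)$. The size of a cluster-region is bounded by counting close pairs. The number $X$ of solutions is bounded from below through the limit $\E(X^2)/(\E X)^2\to1$, which is quoted from \cite{FSX}. Limits of this kind are usually proved by estimating a sum of binomial terms over several ranges of the distance; see \cite{XL,FW,GJK,LZ} for related models.

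In this article we prove the theorem of \cite{XGZ} under the same assumptions, without separating the regimes and without quoting the second moment limit. We use one fact twice: beyond distance $n/\sqrt k$, changing the distance between two assignments by one changes their correlation by a factor of only $d^{o(1)}$. First, the correlation in that range is $d^{o(n)}$, so two union bounds give the forbidden distances. Second, making two assignments agree on a whole scope costs $d^{-k}$ and gains only $d^{o(k)}$. The total excess correlation $F$ of distant pairs therefore satisfies $F\le o(1)(1+F)$, and so tends to zero. This step is the main simplification. It needs no Stirling formula, no maximization of an exponent, and no estimate of the binomial distribution near its mean.

The passage from forbidden distances to cluster-regions comes from \cite{MMZ,ACR}, the pair probability from \cite{XL}, and the constants $a_0,a_1,b_0$ below from \cite{XGZ}. The inequality for $F$ combines two familiar devices: size-biasing, as in the Stein--Chen method \cite{BHJ}, and bounding a quantity by a small multiple of itself, as in high-temperature cavity arguments \cite{Tal}. We know of no earlier use of this inequality for these models.

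Sec.~\ref{sec:model} defines the model and Sec.~\ref{sec:method} reduces clustering to two estimates. These are proved in Secs.~\ref{sec:pair} and \ref{sec:num}, and the theorem is stated in Sec.~\ref{sec:cluster}. Secs.~\ref{sec:spe} and \ref{sec:mar} draw consequences for $k=n$ and for the marginals. The Appendix contains a refinement that the theorem does not use.

\section{Model d-k-CSP and notation}\label{sec:model}

There are $n$ variables with common domain $D=\{1,\dots,d\}$, and $t$ independent constraints. A constraint consists of a uniformly random set of $k$ variables, its scope, and an independent uniformly random set of $q=(1-p)d^k$ allowed tuples. A solution is an assignment in $D^n$ whose restriction to every scope is allowed. Here $d=d(n)\ge2$, $k=k(n)\le n$, and
\[
t=r\,\frac{n\ln d}{-\ln(1-p)},\qquad\text{so that}\qquad (1-p)^t=d^{-rn}.
\]
As in \cite{XGZ}, $t$ and $q$ are treated as integers. Throughout, $p,r\in(0,1)$ and $\epsilon>0$ are constants, and we assume
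\begin{equation}\label{eq:ass}
k\to\infty,\qquad k\ln d\ge(1+\epsilon)\ln n .
\end{equation}
This covers Cases A--D of \cite{XGZ}, listed in Table~\ref{tab}, and the case $k=n$. Model RB has constant $k$; its clustering is recalled in \cite{XGZ} from \cite{XZLG} and is not treated here.

The number $X$ of solutions has mean $\mu=d^{(1-r)n}$. Distance means Hamming distance. A {\it cluster} is a connected component of the set of solutions, where solutions at distance 1 are adjacent, and a {\it cluster-region} is a union of clusters. An event holds {\it w.h.p.} if its probability tends to 1 as $n\to\infty$. We always take $n$ sufficiently large.

\section{Method to obtain cluster-regions}\label{sec:method}

Suppose that no two solutions have distance in $(\alpha n,\beta n]$, where $2\alpha\le\beta$ and $\beta n\ge1$. By the triangle inequality, being within distance $\alpha n$ is then an equivalence relation on the solutions (compare \cite{ACR} and \cite[Proposition 2.6]{GJK}). Its classes have diameter at most $\alpha n$ and are more than $\beta n$ apart, so they are cluster-regions. Let $V(j)$ be the number of points in a ball of radius $j$ in $D^n$. Each class has at most $V(\alpha n)$ elements, so the number $N$ of classes satisfies
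\begin{equation}\label{eq:N}
X/V(\alpha n)\le N\le X .
\end{equation}
It remains to find $\alpha$ and $\beta$, and to show that $X$ is close to $\mu$.

For both tasks we use the standard bound
\begin{equation}\label{eq:ball}
V(xn)\le d^{\,nH_d(x)},\qquad H_d(x)=x\log_d(d-1)-x\log_dx-(1-x)\log_d(1-x),
\end{equation}
valid for $0<x\le1-1/d$. It follows from $V(xn)z^{xn}\le(1+(d-1)z)^n$ with $z=x/((d-1)(1-x))\le1$. The function $H_d$ is concave and increases from 0 to 1 on $[0,1-1/d]$. By its definition,
\begin{equation}\label{eq:H}
H_d(x)\le x+H_2(x),\qquad |H_d(x)-x|\le\log_d2 .
\end{equation}
We split all distances at $m=n/\sqrt k$. Since $m/n\to0$, Eqs.~(\ref{eq:ball}) and (\ref{eq:H}) give
\begin{equation}\label{eq:m}
V(m)=d^{\,o(n)},
\end{equation}
however $d$ depends on $n$.

\section{Solution-pairs and the choice of $\alpha,\beta$}\label{sec:pair}

\subsection{The correlation of two assignments}

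Two assignments $u,v$ at distance $j$ agree on a random scope with probability
\begin{equation}\label{eq:sigma}
\sigma(j)=\frac{\binom{n-j}{k}}{\binom nk}=\frac{\binom{n-k}{j}}{\binom nj}\le\min\left\{\Big(1-\frac jn\Big)^k,\ \Big(1-\frac kn\Big)^j\right\}.
\end{equation}
If they agree there, both satisfy the constraint with probability $1-p$. Otherwise the probability is $q(q-1)/(d^k(d^k-1))\le(1-p)^2$. With $\lambda=p/(1-p)$, this gives
\begin{equation}\label{eq:pair}
P(u\text{ and }v\text{ are solutions})\le d^{-2rn}w(j),\qquad w(j)=(1+\lambda\sigma(j))^t .
\end{equation}
The correlation factor $w$ is nonincreasing, with $w(0)=d^{rn}$ and $w(n)=1$. Note that $\lambda t=Cn\ln d$ for a constant $C=C(p,r)$.

\begin{lemma}\label{lem:flat}
There is $\gamma=\gamma(n)\to0$ such that $w(i)\le d^{\,\gamma(j-i)}w(j)$ for all integers $m<i\le j\le n$. In particular, $w(i)\le d^{\,\gamma n}$ for $i>m$.
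\end{lemma}

\begin{pf}
For $m<i<n$, Pascal's rule gives $\sigma(i)-\sigma(i+1)=k\sigma(i)/(n-i)$. Hence, by (\ref{eq:sigma}),
\[
\log_d\frac{w(i)}{w(i+1)}\le Cn\big(\sigma(i)-\sigma(i+1)\big)\le Ck\Big(1-\frac in\Big)^{k-1}\le Ck\,e^{-(k-1)/\sqrt k}.
\]
Take $\gamma$ to be the last expression and sum over consecutive values of $i$.
\end{pf}

\subsection{The forbidden distances}

Let $1/2<r<1$. Define $a_0>0$ and $b_0=b_0(d)\in(0,1-1/d)$ by
\[
a_0=-\ln\frac{(1-p)^{1/r}-(1-p)^2}{p(1-p)},\qquad H_d(b_0)=2r-1 .
\]
The first definition says that $(1+\lambda e^{-a_0})^t=d^{(2r-1)n}$. By (\ref{eq:H}), $\inf_d b_0(d)>0$. Fix any constant $\delta>0$ below this infimum, and put
\begin{equation}\label{eq:ab}
\alpha n=\frac{a_0+\delta}{-\ln(1-k/n)},\qquad \beta=b_0-\delta ,
\end{equation}
with $\alpha=0$ if $k=n$. Then $\alpha n\le(a_0+\delta)n/k\le m$ and $2m\le\beta n$.

\begin{lemma}\label{lem:gap}
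For $1/2<r<1$, w.h.p. no two solutions have distance in $(\alpha n,\beta n]$.
\end{lemma}

\begin{pf}
By (\ref{eq:pair}), the expected number of solution-pairs with distance in an interval $(y,z]$ is at most
\begin{equation}\label{eq:union}
d^{-(2r-1)n}\,V(z)\,\max_{j>y}w(j).
\end{equation}

On $(\alpha n,m]$ we have $V(m)=d^{\,o(n)}$. Also $\sigma(j)\le e^{-a_0-\delta}$ for $j>\alpha n$ by (\ref{eq:sigma}), so $w(j)\le d^{(2r-1-\delta')n}$ for a constant $\delta'>0$. Thus (\ref{eq:union}) tends to 0.

On $(m,\beta n]$ the two factors exchange roles, since $w(j)\le d^{\,o(n)}$ by Lemma~\ref{lem:flat}. The chord of $H_d$ over $[b_0,1-1/d]$ has slope at least $2(1-r)$, and by concavity so does the chord over $[\beta,b_0]$. Hence $V(\beta n)\le d^{(2r-1-2(1-r)\delta)n}$, and (\ref{eq:union}) again tends to 0.
\end{pf}

\section{The number of solutions}\label{sec:num}

Let $J$ be the distance between two independent uniformly random assignments $u,v$, and put $\Delta=\E(w(J)-1)$. Summing (\ref{eq:pair}) over all pairs gives $\mathrm{Var}(X)\le\mu^2\Delta$.

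\begin{lemma}\label{lem:var}
Let $0<r<1$ and fix $0<c<\min\{1-r,\ \epsilon/(1+\epsilon)\}$. Then $\Delta\le d^{-ck}$. Hence w.h.p. $X=(1+o(1))\mu$.
\end{lemma}

\begin{pf}
The event $J\le m$ contributes at most $d^{rn}V(m)/d^n=d^{-(1-r-o(1))n}$ to $\Delta$. The remaining contribution is
\[
F=\E\big[(w(J)-1)\one_{J>m}\big].
\]
Choose a random scope $K$, independently of $u$ and $v$, and let $J'$ count the variables outside $K$ on which $u$ and $v$ differ. Then $J'\le J\le J'+k$. Consider the event that $u$ and $v$ agree on $K$. Given $u$ and $v$, it has probability $\sigma(J)$. Given $K$ and the values outside $K$, it has probability $d^{-k}$. When it occurs, $J=J'$. Therefore, for every function $f$,
\[
\E\big[\sigma(J)f(J)\big]=d^{-k}\,\E f(J').
\]
We apply in turn the inequality $w-1\le w\ln w\le\lambda t\sigma w$, this identity, and Lemma~\ref{lem:flat}:
\begin{align*}
F&\le\lambda t\,\E\big[\sigma(J)w(J)\one_{J>m}\big]
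=\lambda t\,d^{-k}\,\E\big[w(J')\one_{J'>m}\big]\\
&\le\lambda t\,d^{-k+\gamma k}\,\E\big[w(J)\one_{J>m}\big]\le\eta\,(1+F),
\end{align*}
where $\eta=\lambda t\,d^{-k+\gamma k}$. By (\ref{eq:ass}), $\lambda t=Cn\ln d\le d^{\,k/(1+\epsilon)+o(k)}$, so $\eta\le d^{-\epsilon k/(1+\epsilon)+o(k)}\to0$. Thus $F\le\eta/(1-\eta)$. Adding the two contributions and using $k\le n$ gives $\Delta\le d^{-ck}$. The last claim is Chebyshev's inequality.
\end{pf}

\section{The clustering phase}\label{sec:cluster}

\begin{theorem}\label{thm}
Fix $0<p<1$, $1/2<r<1$ and $\epsilon>0$, and assume $k\to\infty$ and $k\ln d\ge(1+\epsilon)\ln n$. For every sufficiently small constant $\delta>0$, w.h.p. the solutions of model d-k-CSP can be partitioned into cluster-regions with the following properties.
\begin{enumerate}
\item Every cluster-region has diameter at most $\dfrac{a_0+\delta}{-\ln(1-k/n)}\le(a_0+\delta)\dfrac nk$, where the first bound means $0$ if $k=n$.
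\item Different cluster-regions are at distance greater than $(b_0-\delta)n$.
\item Every cluster-region contains at most $d^{\,o(n)}$ solutions.
\item The number of cluster-regions and the number of clusters are both $d^{(1-r+o(1))n}$.
\end{enumerate}
\end{theorem}

\begin{pf}
Lemma~\ref{lem:gap} and Sec.~\ref{sec:method} give the partition and properties 1 and 2. Property 3 holds because $V(\alpha n)\le V(m)=d^{\,o(n)}$. Property 4 follows from (\ref{eq:N}) and Lemma~\ref{lem:var}, since the number of clusters lies between $N$ and $X$.
\end{pf}

The four cases of \cite{XGZ} are obtained by substitution. If $k=bn$ with constant $0<b<1$, put $a_1=a_0/(-\ln(1-b))$. Diameters are integers, so a small enough $\delta$ makes them at most $a_1$. If $d\to\infty$, then $b_0\to2r-1$ by (\ref{eq:H}). This gives Table~\ref{tab}. The arbitrarily small slack $\delta$ is also present in Sec.~IV of \cite{XGZ}, although the summary table there omits it.

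\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Case & Growth of $d$ and $k$ & Diameter $\le$ & Distance $\ge$ & Number of cluster-regions\\
\hline
A & $d$ constant, $k=o(n)$ & $(a_0+\delta)n/k$ & $(b_0-\delta)n$ & $d^{(1-r+o(1))n}$\\
\hline
B & $d$ constant, $k=bn$ & $a_1$ & $(b_0-\delta)n$ & $d^{(1-r+o(1))n}$\\
\hline
C & $d\to\infty$, $k=o(n)$ & $(a_0+\delta)n/k$ & $(2r-1-\delta)n$ & $d^{(1-r+o(1))n}$\\
\hline
D & $d\to\infty$, $k=bn$ & $a_1$ & $(2r-1-\delta)n$ & $d^{(1-r+o(1))n}$\\
\hline
\end{tabular}
\caption{Theorem~\ref{thm} in the four cases, under (\ref{eq:ass}) and for $1/2<r<1$.}\label{tab}
\end{table}

We add three observations.
\begin{enumerate}
\item As $r$ increases to 1, $a_0$ decreases to 0 and $b_0$ increases to $1-1/d$.
\item There is no condensation for $1/2<r<1$, because each cluster holds at most a fraction $d^{-(1-r-o(1))n}$ of the solutions.
\item The argument of \cite{XGZ} gives at least $d^{(1-r)n/2-o(n)}$ cluster-regions, each of size at most $d^{(1-r)n/2+o(n)}$. Properties 3 and 4 improve both bounds. Property 3 says that the size is sub-exponential on the scale $n\ln d$, the scale used in \cite{XGZ} when $d$ grows. The Appendix shows that it is sub-exponential on the scale $n$ as well.
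\end{enumerate}

\section{The case $k=n$}\label{sec:spe}

This case needs no separate argument. For $1/2<r<1$, Theorem~\ref{thm} gives diameter 0, so w.h.p. every cluster is a single solution. There are $(1+o(1))d^{(1-r)n}$ of them. Their mutual distances exceed $(b_0-\delta)n$ if $d$ is constant, and $(2r-1-\delta)n$ if $d\to\infty$.

\section{Marginals and the distribution of clusters}\label{sec:mar}

In \cite{XGZ}, experiments with belief propagation suggest that the marginals are roughly uniform, and hence that the clusters are widely distributed. Under (\ref{eq:ass}), Lemma~\ref{lem:var} proves a statement of this kind for the true marginals.

\begin{proposition}\label{prop:mar}
Assume (\ref{eq:ass}) and $0<r<1$, and let $c$ be as in Lemma~\ref{lem:var}.
\begin{enumerate}
\item If $B\subseteq D^n$ is a deterministic set of density $\rho=|B|/d^n\ge d^{-ck/4}$, then w.h.p. $B$ contains a fraction $(1+o(1))\rho$ of the solutions.
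\item W.h.p., for all but $o(n)$ variables, each of the $d$ values is taken in a fraction $(1+o(1))/d$ of the solutions.
\end{enumerate}
\end{proposition}

\begin{pf}
The number $X_B$ of solutions in $B$ has mean $\rho\mu$. By (\ref{eq:pair}), a pair at distance $j$ has covariance at most $d^{-2rn}(w(j)-1)$. This bound is nonnegative, so we may sum it over $B\times D^n$ to get $\mathrm{Var}(X_B)\le\rho\mu^2\Delta$. Hence
\[
P\big(|X_B-\rho\mu|>d^{-ck/4}\rho\mu\big)\le d^{-ck/2}/\rho .
\]
Together with $X=(1+o(1))\mu$, this proves the first claim. For a given variable, apply the bound to the $d$ sets that fix its value. The probability that one of them deviates is at most $d^{\,2-ck/2}\to0$. Markov's inequality, applied to the number of such variables, gives the second claim.
\end{pf}

If also $r>1/2$, property 3 of Theorem~\ref{thm} shows that such a set $B$ w.h.p. meets at least $\rho\,d^{(1-r-o(1))n}$ cluster-regions.

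\section{Conclusion}

For $k\to\infty$, $k\ln d\ge(1+\epsilon)\ln n$ and $1/2<r<1$, the clustering phase of model d-k-CSP follows from two facts about the distance $n/\sqrt k$. Below it, balls are small. Above it, the correlation of two assignments varies slowly. Together they give both the forbidden distances and the concentration of the number of solutions, in all growth regimes at once. These results concern the geometry of the solution space; we make no claim about the hardness of finding a solution.

\appendix*
\section{The size of cluster-regions on the scale $n$}

For bounded $d$, property 3 already gives the size bound $e^{o(n)}$. For growing $d$ that bound is stronger than property 3 and than the estimate proved in \cite{XGZ}. We include it so that ``sub-exponential'' holds in either sense.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm}, for every constant $\xi>0$, w.h.p. each of its cluster-regions contains at most $e^{\xi n+o(n)}$ solutions.
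\end{proposition}

\begin{pf}
Put $j_0=\xi n/\ln d$ and $\kappa=1/(2(1+a_0+\delta))$. A set of $j\in[j_0,\alpha n]$ variables meets a random scope with probability at least $1-e^{-kj/n}\ge2\kappa kj/n$. By Chernoff's bound, it meets fewer than $\kappa tkj/n$ scopes with probability at most $e^{-\kappa tkj/(4n)}=e^{-\Omega(kn)}$. There are at most $2^n$ sets, so w.h.p. this happens for none of them. Fix scopes with this property; the allowed tuples remain random.

View an assignment as a set of $n$ literals, that is, pairs (variable, value). Call $u_0,\dots,u_l$ a {\it chain} of weight $s=j_1+\dots+j_l$ if each $u_i$ with $i\ge1$ has exactly $j_i\in[j_0,\alpha n]$ literals that occur in no earlier member. Suppose $s\le n$. The earlier members contain at most $2n$ literals, so for given $j_i$ there are at most $4^nd^{\,j_i}\le d^{(1+2/\xi)j_i}$ choices of $u_i$. On at least $\kappa tkj_i/n$ scopes, the tuple of $u_i$ differs from those of all earlier members. Given that these members are solutions, each such tuple is allowed with probability at most $1-p$, independently over the constraints. So $u_i$ is a solution with conditional probability at most $d^{-\kappa rkj_i}$. There are at most $2^s\le d^{\,s}$ sequences $(j_i)$ with sum $s$. The expected number of chains of solutions with weight in $(m,n]$ is therefore at most
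\[
\sum_{m<s\le n}d^{\,n-(\kappa rk-2-2/\xi)s}\le n\,d^{\,n-\Omega(n\sqrt k)}\to0 .
\]

Assume that no such chain exists, and take a chain inside a given cluster-region that cannot be extended there. Its steps are at most $\alpha n\le m$, and $2m\le n$, so its weight is at most $m$. A solution $u$ in the region has at most $\alpha n$ literals outside $u_0$. By maximality, it has fewer than $j_0$ literals outside the chain. To specify $u$, we give its literals that lie in the chain but not in $u_0$ (at most $2^m$ choices), the variables of its literals outside the chain (at most $\sum_{i\le m}\binom ni=e^{o(n)}$ choices), and their values (at most $d^{\,j_0}=e^{\xi n}$ choices). Multiplying these bounds proves the claim.
\end{pf}

\end{document}
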